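\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newcommand{\Sy}{\mathbb{S}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\mcR}{\mathcal{R}}
\def\A{\mathbf{A}}
\def\D{\mathbf{D}}
\def\H{\mathbf{H}}
\def\I{\mathbf{I}}
\def\K{\mathbf{K}}
\def\P{\mathbf{P}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\bb{\boldsymbol{b}}
\def\bd{\boldsymbol{d}}
\def\bv{\boldsymbol{v}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fd}{\hspace*{\fill}$\blacklozenge$}

\begin{document}

\title{On Characterizing Linear Denoisers using \\ a Single Matrix Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
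\maketitle

\begin{abstract}
A plug-and-play (PnP) algorithm can be analyzed as a convex optimization method once its denoiser is known to be a proximal map.
Gavaskar, Athalye and Chaudhury determined when this happens for a linear denoiser.
They showed that a matrix is the proximal map, in some weighted Euclidean norm, of a convex quadratic form restricted to its range if and only if it is similar to a symmetric positive semidefinite matrix and has no eigenvalue above one.
Their proof solves a constrained quadratic program in each direction and appeals to Moreau's theorem.
In this paper, we give a shorter and more elementary proof, in which no proximal map is computed.
We show that the proximal property is equivalent to one matrix equation, which keeps its form under a change of basis.
Sufficiency is read off from this equation in an eigenbasis of the denoiser, and necessity in a basis that is orthonormal for the weighted norm.
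The equation also identifies every admissible norm, along with its regularizer.
\end{abstract}

\begin{IEEEkeywords}
linear denoiser, scaled proximal map, normal equation, kernel denoiser, plug-and-play regularization.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:int}
\IEEEPARstart{M}{any} imaging systems deliver only blurred, incomplete or noisy data, from which the image has to be estimated.
A common estimate is a minimizer of $f+g$, where the loss $f$ measures disagreement with the data and the regularizer $g$ penalizes implausible images.
Solvers such as FISTA and ADMM use $g$ only through its proximal map.

\subsection{Plug-and-Play Regularization}
The plug-and-play (PnP) method \cite{Venkatakrishnan2013,Sreehari2016} runs such a solver with a denoiser in place of the proximal map.
If the denoiser happens to be the proximal map of a convex function, then the convergence theory of the solver carries over.
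Gavaskar, Athalye and Chaudhury \cite{Gavaskar2021} showed that this reasoning extends to non-symmetric linear denoisers, such as nonlocal means with fixed weights, provided that distance is measured in a suitable weighted norm.
Their main theorem, restated below as Theorem~\ref{thm:main}, is a spectral characterization of the matrices that are proximal maps of quadratic regularizers in such a norm.

\subsection{Motivation}
The two implications of this theorem are proved in \cite{Gavaskar2021} by separate computations, each carried out in a basis of the range of the denoiser.
Other work offers alternatives for one implication or the other, using tools from convex analysis (see Section~\ref{subsec:prior}).
Since the theorem concerns only matrices and quadratic forms, two questions suggest themselves:
\begin{enumerate}[(i)]
\item Do both implications follow from one elementary calculation?
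\item Does that calculation also give the norm and the regularizer, which are needed in applications?
\end{enumerate}

\subsection{Contributions}
We answer both questions affirmatively. The theorem is due to \cite{Gavaskar2021}, and our contribution is the proof.
\begin{enumerate}[(i)]
\item We show that the proximal property is equivalent to the matrix equation \eqref{eq:key}. Each implication then follows by writing \eqref{eq:key} in a convenient basis. Apart from the spectral theorem and the Gram--Schmidt process, no outside result is used.
\item We recover the explicit norm and regularizer of \cite{Gavaskar2021} (Remark~\ref{rmk:explicit}) and the application to kernel denoisers (Corollary~\ref{cor:kernel}). We also describe all admissible norms (Corollary~\ref{cor:all}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:bg} contains the preliminaries and a review of earlier proofs.
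The theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conc} concludes.
The Appendix proves Corollary~\ref{cor:all}, which is not needed for the theorem.

\subsection{Notation}
All matrices are real, and $\I$ is the identity.
The symbols $\Sy^n_+$ and $\Sy^n_{++}$ stand for the symmetric $n\times n$ matrices that are positive semidefinite and positive definite.
For $\H\in\Sy^n_{++}$, we write $\|\x\|_{\H}^2:=\x^\top\H\x$.
The range of $\W$ is $\mcR(\W)$; if the spectrum of $\W$ is real, its largest element is $\lambda_{\max}(\W)$.
The function $i_C$ equals $0$ on the set $C$ and $\infty$ elsewhere.

\section{Background}
\label{sec:bg}

\subsection{Preliminaries}
Let $q(\z)=\frac12\z^\top\A\z-\bb^\top\z+c$, where $\A\in\Sy^n_+$. The minimizers of $q$ are given by the normal equation:
\begin{equation}
\label{eq:normal}
\z \text{ minimizes } q \iff \A\z=\bb.
\end{equation}
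Indeed, $q(\z+\bd)-q(\z)=\bd^\top(\A\z-\bb)+\frac12\bd^\top\A\bd$.
This is nonnegative for all $\bd$ if $\A\z=\bb$.
Otherwise it is negative for $\bd=-t(\A\z-\bb)$ with $t>0$ small.

We also use two facts from linear algebra.
Every symmetric matrix is diagonalized by an orthogonal matrix (the spectral theorem).
For every $\H\in\Sy^n_{++}$, there is an invertible $\V$ with $\V^\top\H\V=\I$ (Gram--Schmidt for the inner product $\x^\top\H\y$).

\subsection{Prior Work on Linear Proximal Maps}
\label{subsec:prior}
The correspondence between symmetric linear smoothers and quadratic penalties is classical in statistics; see Buja, Hastie and Tibshirani \cite{Buja1989}.
In the PnP literature, the existence of a regularizer for symmetric denoisers was deduced in \cite{Sreehari2016} from Moreau's characterization of proximal maps \cite{Moreau1965}, and a formula was given in \cite[Th.~2]{Teodoro2019}.
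Bauschke, Schaad and Wang \cite[Cor.~2.5]{Bauschke2018} show that a matrix is a Euclidean proximal map exactly when it is symmetric and firmly nonexpansive.
Their argument uses conjugate duality and the Baillon--Haddad theorem, and it does not give the form of the regularizer.
Planiden and Wang \cite{Planiden2018} study quadratic functions on subspaces through monotone linear relations.

For weighted norms, the equivalence is proved in \cite[Sec.~IV-B]{Gavaskar2021}.
Three other papers treat sufficiency.
Nair, Gavaskar and Chaudhury \cite[Th.~3.8]{Nair2021} declare an eigenbasis to be orthonormal and then quote a characterization of linear proximal maps.
Nair and Chaudhury \cite[Th.~4]{Nair2022} express the regularizer of a kernel denoiser through a generalized inverse.
Sinha and Chaudhury \cite[Props.~2.1 and~3.1]{Sinha2024} verify that the output of a symmetric denoiser is optimal, using the pseudoinverse, the subdifferential sum rule and a normal cone. They then pass to kernel denoisers by a change of variables.

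Several ingredients of our proof appear in these works.
The use of an eigenbasis with weights $1/\lambda-1$ is from \cite{Teodoro2019,Gavaskar2021}, and checking optimality at the output of the denoiser is the approach of \cite{Sinha2024}.
The substitution $\x=\W\z$ is applied to the reconstruction problem in \cite[Prop.~5]{Nair2022}.
A rearranged form of \eqref{eq:key} occurs in \cite[Appendix~D]{Gavaskar2021}, where it is derived for the particular matrices constructed there and serves to evaluate the regularizer numerically.
What we add is that this equation is \emph{equivalent} to the proximal property, and that it proves both implications.

\section{When is a Matrix a Scaled Proximal Map?}
\label{sec:main}

\subsection{Scaled Proximal Maps}
Let $\W\in\Re^{n\times n}$ be a linear denoiser. As in \cite{Gavaskar2021}, we consider regularizers of the form
\begin{equation}
\label{eq:phi}
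\Phi(\x)=i_{\mcR(\W)}(\x)+\frac12\,\x^\top\P\x, \qquad \P\in\Sy^n_+.
\end{equation}
Every such $\Phi$ is closed, proper and convex, being a continuous convex function restricted to a subspace.

\begin{definition}
\label{def:prox}
Let $\H\in\Sy^n_{++}$. We call $\W$ the \emph{$\H$-scaled proximal map} of $\Phi$ if, for every $\y\in\Re^n$, the point $\W\y$ minimizes
\begin{equation}
\label{eq:obj}
F_{\y}(\x):=\frac12\|\x-\y\|_{\H}^2+\Phi(\x).
\end{equation}
\end{definition}

The minimizer is unique, because $F_{\y}$ is strictly convex on its domain.
Adding a constant to $\Phi$ does not change the minimizer, so we omit such constants.

\subsection{Linear Denoisers and the Normal Equation}

\begin{theorem}[\cite{Gavaskar2021}]
\label{thm:main}
For $\W\in\Re^{n\times n}$, each of the two conditions below implies the other.
\begin{enumerate}[(i)]
\item For some $\H\in\Sy^n_{++}$ and $\P\in\Sy^n_+$, the matrix $\W$ is the $\H$-scaled proximal map of the function $\Phi$ in \eqref{eq:phi}.
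\item Some matrix in $\Sy^n_+$ is similar to $\W$, and $\lambda_{\max}(\W)\leq 1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\H\in\Sy^n_{++}$ and $\P\in\Sy^n_+$.
The function $F_{\y}$ is finite exactly at the points $\W\z$, $\z\in\Re^n$.
Hence $\W\y$ minimizes $F_{\y}$ if and only if $\z=\y$ minimizes
\begin{equation*}
F_{\y}(\W\z)=\tfrac12\z^\top\W^\top(\H+\P)\W\z-\z^\top\W^\top\H\y+\tfrac12\|\y\|_{\H}^2.
\end{equation*}
By \eqref{eq:normal}, this holds for every $\y$ if and only if
\begin{equation}
\label{eq:key}
\boxed{\;\W^\top(\H+\P)\W=\W^\top\H.\;}
\end{equation}
Thus (i) says that \eqref{eq:key} has a solution $(\H,\P)\in\Sy^n_{++}\times\Sy^n_+$.
For invertible $\V$, the substitution
\begin{equation}
\label{eq:basis}
(\W,\H,\P)\mapsto(\V^{-1}\W\V,\ \V^\top\H\V,\ \V^\top\P\V)
\end{equation}
preserves $\Sy^n_{++}\times\Sy^n_+$, and multiplies both sides of \eqref{eq:key} by $\V^\top$ on the left and $\V$ on the right.
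So (i), like (ii), is unchanged when $\W$ is replaced by a similar matrix.

(ii) $\Rightarrow$ (i):
By the spectral theorem, we may assume that $\W=\diag(\lambda_j)$ with all $\lambda_j\in[0,1]$.
For $\H=\I$ and $\P=\diag(p_j)$, equation \eqref{eq:key} reads $\lambda_j^2(1+p_j)=\lambda_j$.
This has the nonnegative solution $p_j=1/\lambda_j-1$ if $\lambda_j>0$, and $p_j=0$ if $\lambda_j=0$.

(i) $\Rightarrow$ (ii):
By \eqref{eq:basis}, we may assume that $\H=\I$.
Then \eqref{eq:key} reads $\W^\top=\W^\top(\I+\P)\W$.
The right side belongs to $\Sy^n_+$, and hence so does $\W$.
If $\W\bv=\lambda\bv$ with $\bv^\top\bv=1$, the same equation gives $\lambda=\lambda^2(1+\bv^\top\P\bv)\geq\lambda^2$, so $\lambda\leq1$.
\end{IEEEproof}

\begin{remark}
\label{rmk:explicit}
The proof is constructive.
If $\W=\V\diag(\lambda_j)\V^{-1}$ with $\lambda_j\in[0,1]$, then undoing \eqref{eq:basis} gives
\begin{equation*}
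\H=(\V\V^\top)^{-1}, \qquad \P=(\V^{-1})^\top\diag(p_j)\,\V^{-1}.
\end{equation*}
These are the matrices found in \cite{Gavaskar2021}.
For symmetric $\W$, we can take $\V$ orthogonal, which gives $\H=\I$ and the regularizer of \cite[Th.~2]{Teodoro2019}. \fd
\end{remark}

\begin{remark}
\label{rmk:compare}
The saving comes from parametrizing $\mcR(\W)$ by $\W$ itself.
This parametrization need not be injective, which is harmless because the normal equation is tested at $\z=\y$ and never solved.
In \cite{Gavaskar2021}, the normal equation is solved once for each implication.
That calls for a basis of $\mcR(\W)$, the inverse of a reduced Hessian, and a separate treatment of $\W=\mathbf{0}$.
The bound $\lambda_{\max}(\W)\leq1$ is then obtained from Moreau's theorem.
None of these steps is needed above.

One could also assemble a proof from \cite{Sinha2024} for sufficiency and \cite{Bauschke2018} for necessity, the latter being valid for any closed proper convex regularizer.
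That route relies on subdifferential calculus, conjugate duality and the firm nonexpansiveness of proximal maps.
In our proof, symmetry, semidefiniteness and the eigenvalue bound all come directly from \eqref{eq:key}. \fd
\end{remark}

Since \eqref{eq:key} is an exact criterion for each pair $(\H,\P)$, it also tells us how much freedom there is in choosing them.

\begin{corollary}
\label{cor:all}
Let $\W$ satisfy condition (ii) of Theorem~\ref{thm:main}, and let $\H\in\Sy^n_{++}$.
Then $\W$ is the $\H$-scaled proximal map of some $\Phi$ of the form \eqref{eq:phi} if and only if $\H\W$ is symmetric.
In that case, $\Phi$ is uniquely determined by
\begin{equation}
\label{eq:value}
\Phi(\W\y)=\frac12\,(\W\y)^\top\H(\y-\W\y) \qquad \forall\y\in\Re^n.
\end{equation}
\end{corollary}
\begin{IEEEproof}
This is shown in the Appendix.
\end{IEEEproof}

Formula \eqref{eq:value} is the one used in \cite[Appendix~D]{Gavaskar2021} to compute objective values.

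\subsection{Kernel Denoisers}
Let $\K\in\Sy^n_+$ have nonnegative entries and positive row sums, and let $\D$ be the diagonal matrix of these sums.
The matrix $\W=\D^{-1}\K$ is called a \emph{kernel denoiser}.
The following consequence of the theorem is also due to \cite{Gavaskar2021}.

\begin{corollary}
\label{cor:kernel}
For a kernel denoiser $\W=\D^{-1}\K$, both $\W$ and $2\W-\W^2$ are $\D$-scaled proximal maps of closed proper convex functions.
\end{corollary}
\begin{IEEEproof}
The matrix $\W$ is similar to $\D^{-1/2}\K\D^{-1/2}\in\Sy^n_+$.
Its rows are probability vectors, so $\|\W\bv\|_\infty\leq\|\bv\|_\infty$ for all $\bv$, and its eigenvalues $\lambda_j$ lie in $[0,1]$.
It follows that $2\W-\W^2$ is diagonalizable with eigenvalues $1-(1-\lambda_j)^2\in[0,1]$.
Thus both matrices satisfy (ii).
Since $\D\W=\K$ and $\D(2\W-\W^2)=2\K-\K\D^{-1}\K$ are symmetric, Corollary~\ref{cor:all} applies with $\H=\D$.
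\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}
We derived the characterization of linear denoisers in \cite{Gavaskar2021} from the equation $\W^\top(\H+\P)\W=\W^\top\H$.
Making $\W$ diagonal gives one implication, and making $\H$ the identity gives the other.
The argument applies to denoisers of any rank, and it produces the same scaling matrix and regularizer as the original proof.
The convergence results of \cite{Gavaskar2021} for scaled PnP-FISTA and scaled PnP-ADMM can therefore be based on it without change.

\appendix[Proof of Corollary \ref{cor:all}]
\begin{IEEEproof}
Suppose that $\W$ is the $\H$-scaled proximal map of the function $\Phi$ in \eqref{eq:phi}.
Then \eqref{eq:key} holds, and its left side is symmetric.
Hence $\W^\top\H$ is symmetric, and so is its transpose $\H\W$.
Moreover, \eqref{eq:key} gives $\W^\top\P\W=\W^\top\H(\I-\W)$, which yields \eqref{eq:value}.
This determines $\Phi$, since $\Phi=\infty$ outside $\mcR(\W)$.

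Conversely, suppose that $\H\W$ is symmetric.
The substitution \eqref{eq:basis} turns $\H\W$ into $\V^\top\H\W\V$, which is again symmetric.
We may therefore assume that $\H=\I$ and that $\W$ is symmetric.
A second substitution, with $\V$ orthogonal, makes $\W$ diagonal and keeps $\H=\I$.
The proof of (ii) $\Rightarrow$ (i) now supplies $\P\in\Sy^n_+$ satisfying \eqref{eq:key}.
\end{IEEEproof}

\end{document}
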